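# An Exact Optimization Reformulation of Quasi-Variational Inequality Problems under a Two-Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We write a quasi-variational inequality problem (QVIP) as a fixed point equation $x=y(x)$, for instance by means of the map underlying the regularized gap function. We assume that $y$ is bounded and Lipschitz continuous, and that the sum of the two largest eigenvalues of its symmetrized Jacobian stays uniformly below 2. This allows many isolated solutions. Under these assumptions, we construct a coercive function with Lipschitz gradient whose stationary points are exactly the solutions. We also show that the damped iteration with a small fixed step size converges to a solution from every starting point, and attains residual $\varepsilon$ in $O(\varepsilon^{-2})$ steps, with no explicit dependence on the dimension. Among the open, convex, orthogonally invariant conditions on the Jacobian that admit constant maps, ours is the weakest that guarantees either the reformulation or the convergence.

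**Keywords.** Quasi-variational inequality problem, optimization reformulation, stationary point, descent method.

**2020 Mathematics Subject Classification.** 90C33, 65K15, 49J40

## 1 Introduction

Let $n\ge2$, let $F:\Re^n\to\Re^n$ be continuously differentiable, and let $S:\Re^n\rightrightarrows\Re^n$ have nonempty closed convex values. The *quasi-variational inequality problem* (QVIP) asks for a point $x\in S(x)$ with

$$\langle F(x),z-x\rangle\ge0\qquad\forall z\in S(x).\tag{1}$$

When $S$ is constant, this is the variational inequality problem (VIP). For $\tau>0$, the regularized gap function of (1) is

$$f(x)=-\min\Big\{\langle F(x),z-x\rangle+\tfrac1{2\tau}\|z-x\|^2\ \Big|\ z\in S(x)\Big\}.\tag{2}$$

With $P$ denoting the Euclidean projection, the minimum is attained at

$$y(x)=P_{S(x)}(x-\tau F(x)).\tag{3}$$

For a VIP with a positive definite Jacobian, every stationary point of $f$ on the feasible set is a solution, and $y(x)-x$ is a descent direction [10]. Fukushima [11] introduced a class of gap functions for the QVIP that includes (2). He left open whether a comparably simple condition makes stationary points solve the QVIP, and asked for a reformulation with better properties.

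Smoothness of gap functions for the QVIP has since been studied in [12, 20]. Bigi and Passacantando [4] obtained the stationarity property from monotonicity assumptions on both the operator and the constraint functions. Facchinei, Kanzow and Sagratella [9] proved global convergence of an interior point method under nonsingularity conditions on the KKT system. Dimension-free rates are known under the contraction condition of Nesterov and Scrimali [18], whose constant cannot be enlarged without losing unique solvability [22]. For nonmonotone asymmetric VIPs, global complexity bounds typically require a Minty or weak Minty solution [1, 8]. Local rates for gap function methods are given in [23].

There is a basic obstacle to going further. If the solution set is disconnected, then by the mountain pass theorem, any smooth coercive function on $\Re^n$ whose global minimizers are the solutions has an additional stationary point. We therefore drop the requirement that solutions be global minimizers, and look for a function whose *stationary points* are the solutions.

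For a square matrix $A$, let $\Lambda(A)$ be the sum of the two largest eigenvalues of $\frac12(A+A^T)$. By Ky Fan's principle,

$$\Lambda(A)=\max\{\langle u,Au\rangle+\langle v,Av\rangle\mid u,v\text{ orthonormal}\},\tag{4}$$

so $\Lambda$ is convex. Jacobians are denoted by a prime. We work with a map $y:\Re^n\to\Re^n$ that satisfies the following assumptions:

**(A1)** The fixed points of $y$ are the solutions of QVIP (1).

**(A2)** $y$ is bounded and Lipschitz continuous.

**(A3)** There is $\mu>0$ such that $\Lambda(y'(x))\le2-\mu$ for almost every $x$.

Assumption (A1) holds for (3), and also for the best response map of a generalized Nash game when that map is single-valued. Assumption (A3) holds when $y$ is a contraction, and more generally when the residual

$$R(x)=x-y(x)$$

is strongly monotone. However, (A3) also allows the symmetrized Jacobian of $R$ to have a negative eigenvalue, with an eigenvector that varies with $x$.

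Under (A1)–(A3), we construct a locally Lipschitz coercive function $V$ such that, almost everywhere,

$$\nabla V(x)=(I+\Omega(x))R(x),$$

where $\Omega(x)$ is skew-symmetric and uniformly bounded (Theorem 1). Smoothing $V$ gives an unconstrained reformulation with Lipschitz gradient whose stationary points are exactly the solutions (Theorem 2). These functions are defined through trajectories and cost more to evaluate than (2). Since $y(x)-x$ is a descent direction for them, a descent method never has to evaluate them. The method converges globally, with an $O(\varepsilon^{-2})$ bound that does not involve $n$ (Theorem 3).

Theorem 4 derives (A2) and (A3) from conditions on $F$ and $S$. For Lipschitz $F$ and bounded constraint sets, it covers QVIPs beyond the threshold of [18]. It also covers every VIP in which the two smallest eigenvalues of the symmetrized Jacobian have a uniformly positive sum. Theorem 5 shows that (A3) cannot be weakened among open, convex, orthogonally invariant conditions that admit constant maps.

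Conditions on the sum of two eigenvalues come from the theory of differential equations [13, 17]. For $C^1$ vector fields, Smith [19] proved that such a condition forces bounded trajectories to converge to equilibria; see also [16]. Those proofs use Pugh's closing lemma and give neither a merit function nor a rate. Moreover, the residual of a constrained problem is generally not $C^1$. Decompositions of a vector field into a gradient and a skew-symmetric correction were proposed by Ao [2], and gradient structures are derived from a given Lyapunov function in [3]. Lemma 1 below is classical, and the computation in Proposition 1 combines Cartan's formula with the Poincaré lemma. To our knowledge, the resulting reformulation and the complexity bound are new even for the VIP.

## 2 Merit Functions

We assume (A1)–(A3) in this section and the next. Assumption (A1) serves only to identify the zeros of $R$ with solutions.

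For a Lipschitz map $w:\Re^n\to\Re^n$, let $L_w$ be a Lipschitz constant, and let $\ell_w$ satisfy $\|w'(x)^T-w'(x)\|\le\ell_w$ almost everywhere. One may always take $\ell_w=2L_w$. We put

$$\rho=\sup_x\|y(x)\|,\qquad L=L_R,\qquad \ell=\ell_R,\qquad\kappa=1+\ell/\mu.$$

Since $y$ is bounded, $L\ge1$.

We write $\partial U$ for Clarke's generalized gradient of a locally Lipschitz function $U$, and call $x$ stationary if $0\in\partial U(x)$. Recall that, for almost every $s$, the derivative of $s\mapsto U(x+sd)$ equals $\langle\xi,d\rangle$ for some $\xi\in\partial U(x+sd)$ [6].

Let $\Phi_t$ be the flow of the differential equation

$$\dot x=-R(x).\tag{5}$$

It is globally defined and Lipschitz in $x$ with constant $e^{Lt}$. It may expand lengths, but it contracts areas. We need this fact in the following form.

**Lemma 1** *Suppose that $y$ is smooth, and let $J_t=\Phi_t'(x)$. For every skew-symmetric matrix $B$ and every $t\ge0$, we have $\|J_t^TBJ_t\|\le e^{-\mu t}\|B\|$.*

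**Proof.** Let $u,v$ be linearly independent unit vectors and let $Z_t=[J_tu,\ J_tv]$. The columns of $Z_t$ span a parallelogram of area $a(t)=\det(Z_t^TZ_t)^{1/2}>0$. With $A_t=R'(\Phi_t(x))$, we have $\dot Z_t=-A_tZ_t$, and hence

$$\frac{d}{dt}\log a(t)=-\operatorname{tr}\big((Z_t^TZ_t)^{-1}Z_t^TA_tZ_t\big).$$

The trace equals $\langle p,A_tp\rangle+\langle q,A_tq\rangle$ for any orthonormal basis $p,q$ of the range of $Z_t$. By (4) and (A3), it is at least $\mu$. Thus $a(t)\le e^{-\mu t}$.

Since $B$ is skew-symmetric, $\langle J_tu,BJ_tv\rangle$ does not change when $J_tv$ is replaced by its component orthogonal to $J_tu$. Therefore $|\langle J_tu,BJ_tv\rangle|\le\|B\|a(t)$. For dependent $u,v$, the left-hand side is zero. $\square$

Given a Lipschitz map $w$ and a horizon $T\ge0$, we define

$$\begin{aligned}U_T(x)={}&\int_0^T\big[\langle w,R\rangle(\Phi_t(x))-\langle w,R\rangle(\Phi_t(0))\big]\,dt\\&+\int_0^1\Big\langle w(\Phi_T(sx)),\frac{d}{ds}\Phi_T(sx)\Big\rangle\,ds.\end{aligned}\tag{6}$$

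For $T=0$, this is the line integral that yields a potential of $w$ when $w'$ is symmetric. In general, a line integral depends on the path by an amount controlled by the enclosed area. In (6) the path is first transported by the flow, which makes this dependence exponentially small.

Let $\mathbb B$ be the closed unit ball, and define the compact convex set

$$D_w(x)=\{w(x)+\Omega R(x)\mid\Omega^T=-\Omega,\ \|\Omega\|\le\ell_w/\mu\}.$$

**Proposition 1** *As $T\to\infty$, the functions $U_T$ converge uniformly on bounded sets to a function $U$ with $U(0)=0$. The functions $U_T$ and $U$ are locally Lipschitz, and for every $x$,*

$$\partial U_T(x)\subseteq D_w(x)+\tfrac12\ell_we^{-\mu T}\|x\|\,\mathbb B,\qquad\partial U(x)\subseteq D_w(x).\tag{7}$$

**Proof.** We first suppose that $y$ and $w$ are smooth. Let $J_t=\Phi_t'(x)$, and let $r_t,w_t,A_t,C_t$ be the values of $R,w,R',w'$ at $\Phi_t(x)$. Then

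$$\dot J_t=-A_tJ_t,\qquad\dot r_t=-A_tr_t,\qquad\dot w_t=-C_tr_t.$$

The first two equations give $r_t=J_tR(x)$. Define

$$b_t(x)=J_t^Tw_t,\qquad B_t(x)=J_t^T(C_t^T-C_t)J_t.$$

The matrix $B_t(x)$ is skew-symmetric, and Lemma 1 gives $\|B_t(x)\|\le\ell_we^{-\mu t}$. Differentiation yields

$$\dot b_t=-J_t^TA_t^Tw_t-J_t^TC_tr_t,\qquad\nabla_x\langle w_t,r_t\rangle=J_t^TA_t^Tw_t+J_t^TC_t^Tr_t.$$

The sum of these two expressions is $B_t(x)R(x)$. Since $b_0=w$, the gradient of the first integral in (6) is

$$w(x)-b_T(x)+\Omega_T(x)R(x),\qquad\text{where }\ \Omega_T(x)=\int_0^TB_t(x)\,dt.$$

The second integral in (6) equals $\int_0^1\langle b_T(sx),x\rangle\,ds$. Using $\frac d{ds}[s\,b_T(sx)]=b_T(sx)+s\,b_T'(sx)x$, we find that its gradient is

$$b_T(x)+\int_0^1s\,\big(b_T'(sx)^T-b_T'(sx)\big)x\,ds.$$

The matrix $b_T'$ is the sum of $J_T^TC_TJ_T$ and a linear combination of the Hessians of the components of $\Phi_T$. Hessians are symmetric, so $(b_T')^T-b_T'=B_T$. Adding the two gradients, we obtain

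$$\nabla U_T(x)=w(x)+\Omega_T(x)R(x)+\int_0^1s\,B_T(sx)x\,ds.\tag{8}$$

Here $\|\Omega_T(x)\|\le\ell_w/\mu$, and the last term has norm at most $\frac12\ell_we^{-\mu T}\|x\|$. This proves the first inclusion in (7) for smooth data.

Let $h_T(x,\cdot)$ be the support function of the right-hand side of that inclusion. Then

$$U_T(x+d)-U_T(x)\le\int_0^1h_T(x+sd,d)\,ds\qquad\forall x,d.\tag{9}$$

Since $U_T(0)=0$ and $\|R(x)\|\le\|x\|+\rho$, formula (8) also gives, for $T'\ge T$,

$$|U_{T'}(x)-U_T(x)|\le\ell_we^{-\mu T}\|x\|\Big(\|x\|+\frac{\|x\|+\rho}{\mu}\Big).\tag{10}$$

We now treat general $y$ and $w$. Their mollifications $y^j,w^j$ converge uniformly and obey the same bounds $\rho,L,L_w,\ell_w$. Because $\Lambda$ is convex, $y^j$ satisfies (A3) with the same $\mu$. By Gronwall's inequality, the flows $\Phi_t^j$ converge to $\Phi_t$ uniformly for $t\in[0,T]$. The curves $s\mapsto\Phi_T^j(sx)$ have a common Lipschitz constant, so their derivatives converge weakly in $L^2(0,1)$. It follows that $U_T^j\to U_T$ pointwise. The support functions converge as well, so (9) and (10) hold for $y$ and $w$.

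By (10), the limit $U$ exists uniformly on bounded sets. It satisfies (9) with the support function $h_\infty(x,\cdot)$ of $D_w(x)$. The functions $h_T$ and $h_\infty$ are continuous. Hence (9) shows that $U_T$ and $U$ are locally Lipschitz, and that their Clarke directional derivatives are bounded by $h_T$ and $h_\infty$, respectively. This is equivalent to (7). $\square$

We denote by $V_T$ and $V$ the functions $U_T$ and $U$ obtained with $w=R$.

**Theorem 1** *Every $\xi\in\partial V(x)$ has the form $(I+\Omega)R(x)$ with $\Omega^T=-\Omega$ and $\|\Omega\|\le\ell/\mu$. Consequently,*

$$\langle\xi,R(x)\rangle=\|R(x)\|^2,\qquad\|R(x)\|\le\|\xi\|\le\kappa\|R(x)\|,\tag{11}$$

*and $x$ is a stationary point of $V$ if and only if it solves QVIP* (1). *Moreover,*

$$V(x)\ge\tfrac12\|x\|^2-\kappa\rho\|x\|.\tag{12}$$

*If $\ell e^{-\mu T}\le1$, then every stationary point of $V_T$ satisfies $\|R(x)\|\le\ell\rho e^{-\mu T}$.*

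**Proof.** The form of $\xi$ is given by (7), and (11) follows from $\langle\Omega R,R\rangle=0$. For almost every $s$, there is such a matrix $\Omega$ with

$$\frac d{ds}V(sx)=\langle(I+\Omega)(sx-y(sx)),x\rangle\ge s\|x\|^2-\kappa\rho\|x\|.$$

Integration gives (12).

Finally, let $0\in\partial V_T(x)$ and put $\theta=\frac12\ell e^{-\mu T}\le\frac12$. By (7), $\|R(x)\|\le\theta\|x\|\le\theta(\|R(x)\|+\rho)$. Hence $\|R(x)\|\le2\theta\rho$. $\square$

Thus a horizon of order $\mu^{-1}\log(1/\varepsilon)$ suffices for all stationary points to have residual at most $\varepsilon$.

The function $V$ need not be differentiable. We repair this with the regularization of Lasry and Lions [15]. Smoothing ordinarily moves stationary points, but (11) prevents that here. Put $\delta=1/(9\kappa^2L)$ and define

$$\hat V(v)=\min_z\Big\{V(z)+\frac{\|z-v\|^2}{4\delta}\Big\},\qquad W(x)=\max_v\Big\{\hat V(v)-\frac{\|v-x\|^2}{2\delta}\Big\}.$$

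**Theorem 2** *The function $W$ is coercive and differentiable, and $\nabla W$ is Lipschitz continuous with constant $9\kappa^2L$. For every $x$,*

$$\langle\nabla W(x),R(x)\rangle\ge\tfrac12\|R(x)\|^2,\qquad\tfrac12\|R(x)\|\le\|\nabla W(x)\|\le(\kappa+\tfrac12)\|R(x)\|.\tag{13}$$

*In particular, $\nabla W(x)=0$ if and only if $x$ solves QVIP* (1).

**Proof.** By (12), the minimum defining $\hat V$ is attained and $\hat V$ is coercive. The function $\hat V(v)-\|v\|^2/(4\delta)$ is concave, being an infimum of affine functions. So the maximum defining $W$ is attained at a unique point. Since $W\ge\hat V$, the function $W$ is coercive.

The function $W(x)+\|x\|^2/(2\delta)$ is a supremum of affine functions and hence convex. On the other hand,

$$W(x)-\frac{\|x\|^2}{2\delta}=\max_v\Big\{\hat V(v)-\frac{\|v\|^2}{4\delta}-\frac{\|v-2x\|^2}{4\delta}\Big\}$$

is concave, because the maximand is jointly concave. These two properties imply that $W$ has a $(1/\delta)$-Lipschitz gradient [15].

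Fix $x$ and let $v$ be the maximizer, so that $\nabla W(x)=(v-x)/\delta$. Let $Z$ be the compact set of minimizers in $\hat V(v)$. For $z\in Z$, optimality gives

$$\xi_z:=\frac{v-z}{2\delta}\in\partial V(z).$$

By Danskin's theorem [7], the derivative of $\hat V$ at $v$ in direction $d$ is $\min_{z\in Z}\langle\xi_z,d\rangle$. The maximality of $v$ then gives $\min_{z\in Z}\langle\xi_z-\nabla W(x),d\rangle\le0$ for all $d$. By separation, $\nabla W(x)$ is a convex combination of the vectors $\xi_z$.

Let $a=\max_{z\in Z}\|R(z)\|$. By (11), $\|v-z\|\le2\delta\kappa a$ and $\|v-x\|\le\delta\kappa a$. Hence

$$\|R(z)-R(x)\|\le3\delta\kappa La=\frac a{3\kappa}\qquad\forall z\in Z.$$

This implies $a\le\frac32\|R(x)\|$, and therefore $\|R(z)-R(x)\|\le\|R(x)\|/(2\kappa)$. Each $\xi_z$ equals $(I+\Omega_z)R(z)$ with $\|I+\Omega_z\|\le\kappa$, so it lies within distance $\frac12\|R(x)\|$ of the convex set $D_R(x)$. The same is then true of $\nabla W(x)$. Since all elements of $D_R(x)$ satisfy (11), we obtain (13). $\square$

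## 3 A Descent Method

We consider the iteration

$$x^{k+1}=x^k+t\,(y(x^k)-x^k)\tag{14}$$

with a fixed step size $t$. For the map (3), it uses the search direction of [10]. For a best response map, it is a relaxation method of the type studied in [21].

**Theorem 3** *Let $x^0$ be arbitrary, let $\rho_0=\sup_x\|y(x)-x^0\|$, and let $0<t\le1/(\kappa L)$. Then the sequence* (14) *converges to a solution of QVIP* (1), *and*

$$\sum_{k=0}^\infty\|R(x^k)\|^2\le\frac{2\kappa\rho_0^2}{t}.\tag{15}$$

*In particular, for $t=1/(\kappa L)$, at most $2\kappa^2L\rho_0^2/\varepsilon^2$ iterates satisfy $\|R(x^k)\|>\varepsilon$.*

**Proof.** After a translation, we may suppose that $x^0=0$ and $\rho=\rho_0$. Since $t\le1$, all iterates lie in $\rho\mathbb B$.

Let $w$ and $U$ be as in Proposition 1, and let $d=-tR(x)$. For skew-symmetric $\Omega$ we have $\langle\Omega R(x),d\rangle=0$. Hence every $\xi\in D_w(x+sd)$ satisfies

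$$|\langle\xi-w(x),d\rangle|\le(L_w+L\ell_w/\mu)\,s\|d\|^2.$$

Integrating over $s\in[0,1]$, we obtain

$$|U(x^{k+1})-U(x^k)-\langle w(x^k),x^{k+1}-x^k\rangle|\le\tfrac12(L_w+L\ell_w/\mu)\,t^2\|R(x^k)\|^2.\tag{16}$$

For $w=R$, the factor in parentheses is $\kappa L$, and so

$$V(x^{k+1})\le V(x^k)-\tfrac t2\|R(x^k)\|^2.\tag{17}$$

We have $V(0)=0$, and $V\ge-\kappa\rho^2$ on $\rho\mathbb B$ by (12). This proves (15).

It remains to prove that the whole sequence converges. Let $E$ be its set of accumulation points, and let $d_k=\operatorname{dist}(x^k,E)$. Then $d_k\to0$. By (15), $R$ vanishes on $E$, and by (17), $V$ equals $\lim_kV(x^k)$ on $E$. If some $d_k$ is zero, the sequence is eventually constant, so we assume that all $d_k$ are positive. Applying (11) on the segment from $x^k$ to a nearest point of $E$, and using (17), we get

$$\sum_{i\ge k}\|R(x^i)\|^2\le\frac{\kappa L}{t}\,d_k^2.\tag{18}$$

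We claim that there is a constant $C$ with the following property. If $r>0$ and $k\le j$ satisfy $d_k\le r$, $d_j\le r$, and $d_i\ge r/2$ for $k\le i<j$, then

$$\|x^j-x^k\|\le Cr.\tag{19}$$

To see this, take a unit vector $e$ and apply Proposition 1 to

$$w(x)=\min\big\{1,\ (4\operatorname{dist}(x,E)/r-1)^+\big\}\,e,$$

with $L_w=4/r$ and $\ell_w=8/r$. By (18), the right-hand sides of (16), summed over all indices from $k$ onward, are at most $C_1r$, where $C_1=(2+4L/\mu)t\kappa L$.

Since $w(x^i)=0$ for large $i$, it follows from (16) that $U(x^i)$ converges. Thus $U$ is constant on $E$. Within distance $r$ of $E$, the generalized gradients of $U$ have norm at most $C_2=1+8L/\mu$. Consequently, $|U(x^j)-U(x^k)|\le2C_2r$.

We also have $w(x^i)=e$ for $k\le i<j$. Summing (16) over these indices gives $|\langle e,x^j-x^k\rangle|\le(C_1+2C_2)r$. As $e$ is arbitrary, (19) follows.

Now fix $k$, and choose the integer $\nu_0$ with $2^{-\nu_0-1}<d_k\le2^{-\nu_0}$. For $\nu\ge\nu_0$, let $j_\nu$ be the first index $j\ge k$ with $d_j\le2^{-\nu}$. Then $j_{\nu_0}=k$, and (19) gives $\|x^{j_{\nu+1}}-x^{j_\nu}\|\le C2^{-\nu}$. Therefore $x^{j_\nu}$ converges to a point $\bar x\in E$ with

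$$\|x^k-\bar x\|\le4Cd_k.$$

Since $d_0,\dots,d_{k-1}$ are positive, for large $\nu$ the index $j_\nu$ is the first index of the entire sequence with $d_j\le2^{-\nu}$. Thus $\bar x$ does not depend on $k$, and $x^k\to\bar x$. $\square$

A polynomial bound survives in the limiting case $\Lambda(y'(x))\le2$. For $0<\varepsilon<\rho$, apply Theorem 3 with $x^0=0$ to the map $(1-\varepsilon/(2\rho))y$. This map satisfies (A3) with $\mu=\varepsilon/\rho$, and its residual differs from $R$ by at most $\varepsilon/2$. So a point with $\|R(x)\|\le\varepsilon$ is found within $8L(1+\ell\rho/\varepsilon)^2\rho^2/\varepsilon^2$ steps.

In contrast, for any fixed $\eta>0$, no deterministic method based on evaluations of $y$ has a bound polynomial in $n$, $L$ and $\rho/\varepsilon$ under the condition $\Lambda(y'(x))\le2+\eta$. Indeed, let $g$ be an $M$-Lipschitz self-map of the unit cube $H$, and put $a=\min\{1,\eta/(2M)\}$. Then $y=(1-a)P_H+a\,g\circ P_H$ satisfies this condition. A point with residual $\varepsilon$ for $y$ projects to a point with residual at most $\varepsilon/a$ for $g$. Finding an approximate fixed point of $g$ requires a number of evaluations exponential in $n$, already for a suitable fixed accuracy and Lipschitz constant in the maximum norm [14].

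## 4 Scope of the Condition

We now derive (A2) and (A3) from the problem data. Suppose that

$$S(x)=K(c(x)),\qquad\|P_{K(u)}(z)-P_{K(u')}(z)\|\le\|u-u'\|\quad\forall u,u',z.\tag{20}$$

Here $c:\Re^n\to\Re^p$ is Lipschitz, and the sets $K(u)$ are nonempty, closed, convex and contained in a common bounded set.

Every uniformly bounded $S$ whose projections are $\alpha$-Lipschitz in $x$, as assumed in [18], has this form with $c(x)=\alpha x$. So does a moving set $K_0+c(x)$ with $K_0$ and $c$ bounded: take $K(u)=K_0+P_B(u)$ for a ball $B$ containing the range of $c$.

Let $\sigma(A)$ be the sum of the two largest singular values of $A$. This is a norm, with $\sigma(BA)\le\|B\|\sigma(A)$, and $\Lambda(A)\le\sigma(A)$ for square $A$. For a Lipschitz map $c$, we write $\sigma(c)$ for the essential supremum of $\sigma(c'(x))$.

**Theorem 4** *Let $S$ satisfy* (20), *let $F$ be Lipschitz with constant $L_F$, and let $m>0$.*

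(a) *Suppose that the two smallest eigenvalues of $\frac12(F'(x)+F'(x)^T)$ have sum at least $m$ for all $x$, and that $\sigma(c)<m^2/(4L_F^2)$. Then the map* (3) *with $\tau=m/(2L_F^2)$ satisfies* (A1)–(A3) *with $\mu=m^2/(4L_F^2)-\sigma(c)$.*

(b) *Suppose that $F$ is strongly monotone with modulus $m$, and that $\sigma(c)<2m/L_F$. Let $y(x)$ be the solution of the VIP defined by $F$ and the fixed set $S(x)$. Then $y$ satisfies* (A1)–(A3) *with $\mu=2-\sigma(c)L_F/m$.*

(c) *Suppose that $F$ is strongly monotone with modulus $m$, and that $c=(\tilde c,\phi)$. Here $\tilde c$ has Lipschitz constant $\alpha<m/L_F$, and $\phi$ is a bounded scalar function with an arbitrary Lipschitz constant $L_\phi$. Then, for small $a>0$, there is a map on $\Re^{n+1}$ satisfying* (A2) *and* (A3) *whose fixed points are the pairs $(x,\phi(x)/a)$ such that $x$ solves QVIP* (1).

**Proof.** We begin with a chain rule. If $\Pi(u,z)$ is $a_1$-Lipschitz in $u$ and $a_2$-Lipschitz in $z$, then for Lipschitz maps $u(\cdot)$ and $z(\cdot)$,

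$$\sigma\big(\Pi(u(\cdot),z(\cdot))\big)\le a_1\sigma(u)+a_2\sigma(z).\tag{21}$$

This is clear when $\Pi$ is smooth. In general, mollify $\Pi$. The compositions converge uniformly, their Jacobians converge in the weak-star sense, and the norm bound passes to the limit.

In (a) and (b), assumption (A1) and the boundedness of $y$ are immediate.

(a) Let $s_1,s_2$ be the two largest singular values of $I-\tau F'(x)$. Applying (4) to $(I-\tau F')^T(I-\tau F')$, we get

$$s_1^2+s_2^2\le2-2\tau m+2\tau^2L_F^2=2-\frac{m^2}{2L_F^2}.$$

Hence $s_1+s_2\le1+\frac12(s_1^2+s_2^2)\le2-m^2/(4L_F^2)$. Now use (21) with $\Pi(u,z)=P_{K(u)}(z)$.

(b) Let $Q(u)$ solve the VIP on $K(u)$. The map $Q$ is $(L_F/m)$-Lipschitz. This estimate is due to [18], and we include a short proof.

Put $v=Q(u)$ and $v'=Q(u')$. For every $\tau>0$, we have $v=P_{K(u)}(v-\tau F(v))$. By (20), the points $P_{K(u')}(v-\tau F(v))$ lie within $\|u-u'\|$ of $v$. Let $\bar v\in K(u')$ be an accumulation point of them as $\tau\to\infty$. Dividing the projection inequality by $\tau$ and passing to the limit gives $\langle F(v),v'-\bar v\rangle\ge0$. We also have $\langle F(v'),\bar v-v'\rangle\ge0$. Therefore

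$$m\|v-v'\|^2\le\langle F(v)-F(v'),v-\bar v\rangle\le L_F\|v-v'\|\,\|u-u'\|.$$

The assertion now follows from (21), since $y=Q\circ c$.

(c) For $0<a<1$, define

$$Y(x,s)=\big(Q(\tilde c(x),as),\ (1-a^2)s+a\phi(x)\big).$$

The diagonal blocks of $Y'$ have norms at most $\gamma=\alpha L_F/m<1$ and $1$, and the second block is a scalar. The off-diagonal blocks have rank at most one and norms at most $aL_F/m$ and $aL_\phi$. Thus

$$\sigma(Y)\le1+\gamma+a(L_F/m+L_\phi),$$

which is less than 2 for small $a$.

Project the last component of $Y$ onto a compact interval containing the range of $\phi/a$. The resulting map is bounded, and by (21) its value of $\sigma$ is no larger. At a fixed point, $s$ lies in the interval. So does the convex combination $(1-a^2)s+a^2\phi(x)/a$, and hence $as=\phi(x)$ and $x=Q(c(x))$. The converse is clear. $\square$

For a VIP on a set of diameter $\Delta$, part (a) applies with $c$ constant, and we may take $L=3$ and $\ell=4$. From a feasible starting point, (14) then attains residual $\varepsilon$ within $6(1+16L_F^2/m^2)^2\Delta^2/\varepsilon^2$ steps, although $F$ need not be monotone.

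With $c(x)=\alpha x$, part (b) reduces to the condition $\alpha<m/L_F$ of [18]. In general, it replaces the largest singular value of $c'$ by the mean of the two largest. The following example shows that this changes the nature of the problem.

**Example 1** Let $\mathbf 1=(1,\dots,1)$, and define

$$F(x)=x-\mathbf 1,\qquad S(x)=\prod_{i=1}^n[-1,c_i(x)],\qquad c_i(x)=\min\Big\{1,\ \tfrac43\big(x_i-\max_{j\ne i}x_j^+\big)^+\Big\}.$$

For $\tau=1$, the map (3) is $y=c$. At most one $c_i$ is positive at any point. Almost everywhere, $y'$ has at most one nonzero row, whose norm is at most $4\sqrt2/3$. So (A3) holds with $\mu=0.1$ in every dimension.

The solutions are the origin and the $n$ coordinate vectors $e_1,\dots,e_n$, and $R(x)=x-e_i$ near $e_i$. There are no $x^*$ and $\beta\ge0$ for which the weak Minty inequality $\langle R(x),x-x^*\rangle\ge-\beta\|R(x)\|^2$ holds for all $x$. Indeed, it fails at $x=e_i+s(x^*-e_i)$ when $e_i\ne x^*$ and $s>0$ is small.

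For generalized Nash games with a bounded Lipschitz best response map, the diagonal blocks of $y'$ vanish. With two scalar players, $\Lambda(y')=0$, so (A3) always holds. With three scalar players, suppose that all slopes satisfy $|\partial y_i/\partial x_j|\le a$. Then $\Lambda(y')$ is the negative of the smallest eigenvalue of the symmetrized Jacobian, and is at most $2a$. Thus (A3) holds for $a<1$, whereas this slope bound guarantees a contraction only for $a<1/2$.

We finally show that the condition is sharp. Let $\mathscr A$ be an open convex set of $n\times n$ matrices that contains $0$ and is invariant under $A\mapsto O^TAO$ for all orthogonal $O$. The sets that describe contractivity of $y$ and positive definiteness of $R'$ are of this kind. Call $y$ *admissible* if it satisfies (A2) and $y'(x)$ lies almost everywhere in a compact subset of $\mathscr A$.

Every admissible $y$ arises from a strongly monotone QVIP. It is the map (3) with $\tau=1$ for $F(x)=x+\rho\mathbf 1$ and $S(x)=\{z\mid y(x)\le z\le y(x)+\mathbf 1\}$.

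**Theorem 5** *For such a set $\mathscr A$, the following statements are equivalent.*

(i) *$\Lambda(A)<2$ for every $A\in\mathscr A$.*

(ii) *For every admissible $y$, there is a coercive $C^1$ function on $\Re^n$ whose stationary points are exactly the fixed points of $y$.*

(iii) *For every admissible $y$, there is $t\in(0,1)$ such that* (14) *converges to a fixed point from every starting point.*

**Proof.** Under (i), every admissible map satisfies (A3) by compactness. So (ii) and (iii) follow from Theorems 2 and 3.

Conversely, let $A\in\mathscr A$ satisfy $\Lambda(A)\ge2$. By invariance, we may suppose that the symmetric part of $A$ is diagonal with nonincreasing entries. Average $O^TAO$ over the signed permutation matrices that preserve the span of $e_1,e_2$. This gives $\operatorname{diag}(aI_2,bI_{n-2})\in\mathscr A$ with $a\ge1$ and $b\le a$. Dividing by $a$ and using openness, we obtain

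$$A_0=\operatorname{diag}(I_2,\beta I_{n-2})\in\mathscr A,\qquad\beta<1.$$

Choose $\eta>0$ so that the closed $3\eta$-neighborhood of the segment $[0,A_0]$ lies in $\mathscr A$. Let

$$A_1=A_0+\eta\operatorname{diag}(I_2+N,0),$$

where $N$ is the rotation of the plane by $\pi/2$.

Let $\chi_0:\Re\to[0,1]$ be smooth, equal to 1 exactly on $(-\infty,0]$, and zero on $[1,\infty)$. Put $\chi(x)=\chi_0(\theta\log\|x\|)$, with $\chi(0)=1$. For small $\theta>0$ and $i=0,1$, the Jacobian of $\chi(x)A_ix$ differs from $\chi(x)A_i$ by at most $\eta$. Let $\psi\ge0$ be a smooth function that is positive exactly on the open unit ball and satisfies $\|\nabla\psi\|\le\eta$. Then the maps

$$y_0(x)=\chi(x)A_0x+\psi(x)e_1,\qquad y_1(x)=\chi(x)A_1x$$

are admissible.

The first coordinate shows that $y_0$ has no fixed point with $\|x\|<1$. For $\|x\|\ge1$, the equation $x=\chi(x)A_0x$ forces $x_3=\dots=x_n=0$ and $\chi(x)=1$. Hence the fixed points of $y_0$ form the unit circle $\Sigma$ in the $(x_1,x_2)$-plane.

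Suppose that $\Sigma$ is the stationary set of a coercive $C^1$ function $\Psi$. Then $\Psi$ is constant on $\Sigma$, and $\Sigma$ is its set of global minimizers. For $\omega$ slightly above the minimum value, the set $\{\Psi\le\omega\}$ lies in

$$G=\{x\mid(x_1,x_2)\ne0\}.$$

There is no critical value in $[\omega,\infty)$. By the deformation lemma [5], every higher sublevel set retracts onto $\{\Psi\le\omega\}$. Applying such a retraction to the disc bounded by $\Sigma$ contracts $\Sigma$ inside $G$, which is impossible. Thus (ii) fails.

The only fixed point of $y_1$ is the origin. The $(x_1,x_2)$-plane is invariant under (14), and we identify it with $\mathbb C$. There, a step multiplies $x$ by

$$1-t+t\chi(x)(1+\eta+\mathrm i\eta).$$

The modulus of this factor is always at least $1-t$, and it exceeds 1 when $\|x\|\le1$. Starting from $x^0=e_1$, we therefore have $\|x^k\|\ge1-t$ for all $k$. Thus (iii) fails for every $t\in(0,1)$. $\square$

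## 5 Concluding Remarks

For bounded Lipschitz maps $y$, a bound on the sum of two eigenvalues gives the QVIP a smooth unconstrained reformulation in which stationarity characterizes solutions, together with a globally convergent descent method. The bound may be checked in any fixed inner product, since a linear change of variables reduces that case to ours.

Unlike a gap function, $W$ may take different values at different solutions, and some solutions may be saddle points. This is what makes it compatible with a disconnected solution set. Whether a given point is a solution is still decided by the residual.

Two questions remain open. First, we do not know whether the exponent 2 in Theorem 3 is optimal. Second, Theorem 5 concerns convex conditions only. A natural nonconvex condition is that the *product* of the two largest singular values of $y'$ be uniformly less than 1. In that case the map $y$ contracts areas but the flow (5) need not, so a different construction would be required.
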